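# Coresets for $k$-Means and $k$-Median Clustering under Deletions, in Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the space needed to maintain a coreset for $k$-median or $k$-means clustering in fixed dimension, when points are both inserted and deleted. For at most $n$ points of $\{0,\dots,\Delta-1\}^d$, one pass and $O(k\varepsilon^{-d-O(1)}\log\log n)$ words suffice to recover a $(k,\varepsilon)$-coreset. A word holds a coordinate or a count. The number of words does not depend on the spread $\Delta$, which may be as large as $2^n$.

For fixed $\varepsilon$ the bound is tight in both $k$ and $n$. It matches a lower bound that holds even for finding a constant factor approximation.

## 1 Introduction

In $k$-median clustering one is given a point set $P\subseteq\mathbb R^d$ and seeks $k$ centers minimizing the total distance from the points to their nearest centers. In $k$-means clustering the distances are squared. A *$(k,\varepsilon)$-coreset* is a weighted set that has the same price as $P$, up to a factor $1\pm\varepsilon$, for every choice of centers.

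Har-Peled and Mazumdar [HM04] built coresets of size $O(k\varepsilon^{-d}\log n)$ by snapping $P$ to an *exponential grid*, which has $O(\log n)$ rings around each center of a rough solution. They also maintained coresets under insertions, in space that does not depend on the spread of $P$. They asked whether the factor $\log n$ is needed, and under what assumptions deletions can be supported.

We ask a question that lies between these two. The grid has $\log n$ rings, but naming one ring takes only $\log\log n$ bits. *Under deletions, must a summary pay for all the rings, or only for their names?* We show that it pays only for the names, even when the spread is exponential.

| Problem | Previous results | Our results |
|---|---|---|
| Coreset, one pass | $k\,\mathrm{polylog}(n\Delta)$ [BFL+17, SYZ18] | $O(k\log\log n)$ [Theorem 6.1] |
| Coreset, two passes | $\mathrm{poly}(k,\log\log (n\Delta))$ [CWZ23] | One pass suffices |
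| Planar $k$-median, one pass (\*) | $O(k\log\Delta)$ for factor $O(1)$ [IP11]; $O(k\log\log\Delta\cdot\log R)$ for factor $R=O(\log k+\log\log\Delta)$ [BIP+15] | $O(k\log\log n)$ for factor $1+\varepsilon$ |
| Lower bound | $\Omega(k\log\log n)$ for $\Delta=n^{\Theta(1)}$ [BIP+15] | The same for $n\le\Delta\le 2^{n^{1/4}}$ [Theorem 6.2] |

*Table 1: Words of space under insertions and deletions, for fixed $d$ and $\varepsilon$. (\*) The previous bounds count linear measurements.*

**Insertions only.** Coresets of size independent of $n$ exist [HK07], and they can be maintained under insertions in a number of words independent of $n$ and $\Delta$ [CWWZ25].

**Insertions and deletions.** The model is due to Indyk [Ind04]. Frahling and Sohler [FS05] gave the first coresets in it, using polylogarithmic space. The closest work to ours is by Backurs et al. [BIP+15]. They proved the $\Omega(k\log\log n)$ lower bound for polynomial spread and nearly matched it, but only with an approximation factor that grows with $k$ and $n$.

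Cohen-Addad, Woodruff and Zhou [CWZ23] obtained coresets in $\mathrm{poly}(k,\log\log(n\Delta))$ words with two passes. For one pass they proved lower bounds of $\Omega(\log^2 n)$ bits. These apply when $d=\Omega(\log n)$, or when the answer is computed from a weighted sample of the input. Our dimension is fixed, and our coreset need not be a subset of the input, as the definition in [HM04] permits.

**Our results.** Table 1 lists the bounds. We sketch a multiscale histogram $x$ of $P$. To every set $A$ of centers we attach a low-dimensional subspace whose $\ell_1$ distance from $x$ is the price of $A$, up to a *constant* factor.

Guo et al. [GJK+26] use smooth multiscale histograms with polynomial corrections and estimate prices as inner products with the residue. Such histograms lose a logarithmic factor, because a point at distance $\delta$ from its center is charged again at every scale above $\delta$. Our main new step removes this loss. We add to each bin faint copies of much finer bins. The repeated charges then become a linear function of only $O(\log\log n)$ statistics per cluster, and the subspace absorbs them. The statistics group the scales by residue class, as in Assouad's embedding [Ass83].

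Good centers are found by a search that repeatedly halves the residue, a scheme used in [BIP+15]. Finally, the difference between the price of these centers and the price of any other $k$ centers depends on only $O_\varepsilon(k)$ cells of the exponential grid. There are $(\log n)^{O_\varepsilon(k)}$ choices for those cells, and the size of the sketch is the logarithm of this number.

Our results concern the space kept between updates. Updates take polynomial time, but the coreset is extracted by exhaustive search, whose time and working memory we do not bound.

Section 3 constructs the histogram. Section 4 finds a constant factor approximation, and Section 5 estimates all prices. Section 6 contains the streaming theorem and the lower bound. Two sketching lemmas are proved in Appendix A.

## 2 Preliminaries

Let $z=1$ for $k$-median and $z=2$ for $k$-means, and let $\mathbf d(p,C)=\min_{c\in C}\|p-c\|$.

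**Definition 2.1 (Coreset).** For a weighted set $P$, let $\mathrm{price}_C(P)=\sum_{p\in P}w(p)\,\mathbf d(p,C)^z$. A weighted set $\mathcal S\subseteq\mathbb R^d$ is a *$(k,\varepsilon)$-coreset* of $P$ if $\mathrm{price}_C(\mathcal S)=(1\pm\varepsilon)\,\mathrm{price}_C(P)$ for every $C\subseteq\mathbb R^d$ with $1\le|C|\le k$.

**Definition 2.2 (Stream).** A *stream* inserts and deletes points of $[\Delta]^d=\{0,\dots,\Delta-1\}^d$. Only present points are deleted, and the multiset $P$ of present points has size at most $n$. The stream does not depend on the coins of the algorithm. A *word* has $\Theta(\log(n\Delta))$ bits. Random seeds count toward the space.

Hidden constants depend only on $d$. We assume that $\varepsilon$ is below a small constant, that $n$ is above a large one, and that $n\ge\max(k,1/\varepsilon,\lg\Delta)$. The last condition can always be met by increasing $n$.

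We work with a slightly smaller exponent. Put
$$s=z-\frac{\varepsilon}{\ln n},\qquad \nu_C=\sum_{p\in P}\mathbf d(p,C)^s,\qquad \nu_{\rm opt}=\min_{|C|\le k}\nu_C .$$
Comparing the $\ell_s$ and $\ell_z$ norms on $\mathbb R^n$ gives the following, so it suffices to estimate $\nu_C$.

**Observation 2.3.** $\mathrm{price}_C(P)\le\nu_C^{z/s}\le e^{2\varepsilon}\,\mathrm{price}_C(P)$.

In the next two lemmas, $V$ is an index set of size $(n\Delta)^{O(1)}$ and $n^{-O(1)}\le\gamma\le1/2$. The matrices have entries of absolute value $(n\Delta)^{O(1)}$ and are described by $\gamma^{-O(1)}$ words per row. Both lemmas remain true if the entries are perturbed by $(n\Delta)^{-c}$, for a large constant $c$.

**Lemma 2.4.** *For every $t\ge1$ there is a random matrix $S$ with $O(t/\gamma^2)$ rows and the following property. Let $\|y\|_S$ be the median of the numbers $|(Sy)_i|$. Fix at most $2^t$ subspaces of $\mathbb R^V$, each of dimension at most $t$. With probability $0.99$, every vector $y$ in each of them satisfies $\|y\|_S=(1\pm\gamma)\|y\|_1$.*

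**Lemma 2.5.** *For every $N\ge2$ there is a random matrix $S$ with $O(\gamma^{-4}\log N)$ rows and the following property. Fix $e,g\in\mathbb R^V$ and $D\ge\|e\|_1$, where $\|g\|_\infty\le1$ and $g$ has at most $N$ nonzero entries. From $Se$, $g$ and $D$ one can compute $\langle g,e\rangle\pm O(\gamma D)$ with probability $0.9$.*

## 3 A Histogram with Small Residue

### 3.1 The construction

Let $J=\Theta(\log(n\Delta))$, with a large enough constant. For an integer $|j|\le J$ and $u\in\mathbb Z^d$, the *cell* $v=(j,u)$ is the cube $2^j(u+[0,1)^d)$. It has *level* $j$, *side* $r_v=2^j$ and *corner* $o_v=2^ju$. Its *neighbors* are the $5^d$ cells $(j,u')$ with $\|u'-u\|_\infty\le2$.

Let $\beta(t)=1-3t^2+2|t|^3$ for $|t|\le1$, and $\beta(t)=0$ otherwise. Define
$$b_v(p)=\prod_{i=1}^d\beta(2^{-j}p_i-u_i),\qquad \eta_v=\sum_{w\text{ a neighbor of }v}b_w .$$
The bumps $b_v$ of one level are nonnegative and sum to $1$. The function $\eta_v$ equals $1$ when $\|p-o_v\|_\infty\le2r_v$ and vanishes when $\|p-o_v\|_\infty\ge3r_v$. The gradients of both functions have size $O(1/r_v)$ and are $O(1/r_v^2)$-Lipschitz.

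Let $L$ be the least even integer for which $\kappa=2^{-L/2}$ is at most $z-s$. Thus $L=O(\log\log n+\log(1/\varepsilon))$ and $\kappa\le\varepsilon$. The *class* of $(j,u)$ is the pair $(j\bmod L,\ u\bmod 5)$. There are $5^dL$ classes, and we write $w\sim v$ for cells of the same class. Define
$$f_v(p)=r_v^{\,s}\,\eta_v(p)\sum_{w\sim v,\ r_w\le r_v}\sqrt{r_w/r_v}\;b_w(p).$$
Among the terms of level $j$, only $b_v$ survives multiplication by $\eta_v$. Hence
$$b_v\le f_v/r_v^{\,s}\le b_v+2\kappa\,\eta_v. \tag{1}$$

Let $V$ be the set of cells $v$ such that $\eta_v$ is nonzero somewhere on $[\Delta]^d$, and let $f(p)=(f_v(p))_{v\in V}$. The *histogram* of $P$ is the nonnegative vector
$$x=\sum_{p\in P}f(p).$$

### 3.2 Proof of correctness

**Lemma 3.1.** *For every $a\in[\Delta]^d$ there is a subspace $U_a\subseteq\mathbb R^V$ of dimension $O(L)$ such that:*

*(i) its vectors vanish at every $v$ with $\eta_v(a)=0$;*

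*(ii) for every $p\in[\Delta]^d$, the $\ell_1$ distance from $f(p)$ to $U_a$ is $O(\|p-a\|^s)$.*

*Proof.* Let $\delta=\|p-a\|$. For each class, let $\Phi=\sum_w\sqrt{r_w}\,b_w$, where the sum is over the cells of that class. Then
$$|\Phi(p)-\Phi(a)|=O\Big(\sum_j2^{j/2}\min(1,\delta/2^j)\Big)=O(\sqrt\delta). \tag{2}$$

Fix a cell $v$ of side $r$. Split the function $\Phi$ of its class as $\Phi^-+\sqrt r\,E+\Phi^+$, according to whether $r_w$ is less than, equal to, or greater than $r$. Since $f_v=r^{s-1/2}\eta_v\,(\Phi-\Phi^+)$, we have
$$f_v(p)=r^s\Big[G_v(p)+\eta_v(p)\,\frac{\Phi(p)-\Phi(a)}{\sqrt r}\Big],$$
where
$$G_v=E(a)\,\eta_v+\eta_v\Psi,\qquad \Psi(q)=\frac{\Phi^-(a)+\Phi^+(a)-\Phi^+(q)}{\sqrt r}.$$

We need two facts about the ball of radius $r$ around $a$.

* The function $E(a)\eta_v$ is constant on this ball. Indeed, if $E(a)\neq0$, then $\|a-o_w\|_\infty<r$ for some $w\sim v$ of side $r$. On the ball, $\eta_v$ is identically $1$ if $w=v$, and identically $0$ otherwise.
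* On this ball $|\Psi|=O(\kappa)$, and $\nabla\Psi$ has size $O(\kappa/r)$ and is $O(\kappa/r^2)$-Lipschitz. This holds because the cells in $\Phi^\pm$ have sides $r\,2^{\pm iL}$ with $i\ge1$. In particular $\Phi^-=O(\kappa\sqrt r)$ and $\|\nabla\Phi^+\|=O(\kappa/\sqrt r)$.

Let $T$ denote the Taylor polynomial of degree $z-1$ at $a$, and put
$$M_v(p)=r^s\Big[(TG_v)(p)+(T\eta_v)(p)\,\frac{\Phi(p)-\Phi(a)}{\sqrt r}\Big].$$
Each $M_v$ is a linear combination of the same $O(L)$ functions of $p$. They are the monomials of degree less than $z$, and the products of these monomials with $\Phi-\Phi(a)$ for each class. So the vectors $M(p)=(M_v(p))_{v\in V}$ span a space $U_a$ of dimension $O(L)$. If $\eta_v(a)=0$, then also $\nabla\eta_v(a)=0$, and so $M_v\equiv0$. This proves (i).

For (ii) we bound $\|f(p)-M(p)\|_1$, which is zero if $\delta=0$. Only $O(1)$ cells of each level contribute. If $r\ge\delta$, the two facts and (2) give
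$$|f_v(p)-M_v(p)|=r^s\cdot O\big(\kappa(\delta/r)^z+(\delta/r)^{z+1/2}\big).$$
Over all such levels this sums to $\delta^s\cdot O(\kappa/(z-s)+1)=O(\delta^s)$.

If $r<\delta$, then $|f_v(p)|+|M_v(p)|=O\big(r^s(\delta/r)^{z-1/2}\big)$. As $s\ge z-1/4$, this is $O(\delta^s(r/\delta)^{1/4})$, which also sums to $O(\delta^s)$. ∎

For $A\subseteq[\Delta]^d$, let $U_A=\sum_{a\in A}U_a$.

**Theorem 3.2.** *There are constants $c_0,c_1>0$ such that every nonempty $A\subseteq[\Delta]^d$ satisfies*
$$c_0\,\nu_A\le\min_{y\in U_A}\|x-y\|_1\le c_1\,\nu_A .$$

*Proof.* For the upper bound, apply Lemma 3.1(ii) to each point of $P$ and its nearest point of $A$.

For the lower bound, let $p\in P\setminus A$ and $\delta=\mathbf d(p,A)\ge1$. Take the level whose side $r$ lies in $(\delta/(8\sqrt d),\ \delta/(4\sqrt d)]$. Every cell of this level with $b_v(p)>0$ has $\eta_v=0$ on $A$. By (1), $p$ therefore contributes at least $r^s$ to the coordinates of $x$ on which $U_A$ vanishes. All contributions are nonnegative, so we may sum over $p$. ∎

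## 4 Constant Factor Approximation

### 4.1 A polynomial approximation

Call a level *coverable* if $P$ lies in $k$ blocks, each consisting of $2\times\dots\times2$ cells of that level. Every level above a coverable level is coverable. Let $\lambda=\lceil\lg n\rceil$, and let $j_0$ be the least nonnegative multiple of $\lambda$ that is coverable.

**Lemma 4.1.** *Using $O(k)$ words, one can recover with probability $0.99$ the level $j_0$, its nonempty cells, and the number of points in each.*

*Proof.* Let $h$ be a pairwise independent hash function from cells to $\{1,\dots,n^c\}$, for a large constant $c$. Let $q$ be a prime between $n^{c+1}$ and $2n^{c+1}$, and choose $\xi_1,\dots,\xi_{ck}\in\mathbb F_q$ independently at random. For each level $j=0,\lambda,2\lambda,\dots$ below $\lg\Delta$ and each $i$, maintain the fingerprint $\sum_v|P\cap v|\,\xi_i^{h(v)}\bmod q$, where $v$ ranges over level $j$. Also maintain $|P|$. This takes $O(k\log n)$ bits per stored level, and $O(k\log(n\Delta))$ bits in all.

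We decode downward, starting from a level where one cell holds all of $P$. Suppose level $j+\lambda$ is coverable and its counts are known. Its nonempty cells contain $n^{O(1)}$ cells of level $j$. A *candidate* assigns counts from $\{0,\dots,n\}$ to these cells, with support inside $k$ blocks. There are $n^{O(k)}$ candidates, and the true counts form a candidate exactly when level $j$ is coverable. We accept a candidate with the right fingerprints, and stop if there is none.

With probability $1-n^{-2}$, $h$ is injective on these cells. A wrong candidate then differs from the truth by a nonzero polynomial of degree at most $n^c$, so it passes with probability at most $n^{-ck}$. A union bound over the candidates and the $O(n)$ levels completes the proof. ∎

If $j_0=0$, we know $P$ exactly, so from now on assume $j_0>0$. Since level $j_0-\lambda$ is not coverable, any $k$ centers leave some point at distance at least $2^{j_0-\lambda-1}$. Hence
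$$\nu_{\rm opt}\ge1/4\qquad\text{and}\qquad 2^{j_0s}\le n^{O(1)}\nu_{\rm opt}. \tag{3}$$

### 4.2 Halving the residue

Let $\mathcal T$ be the forest of cells of levels $0,\dots,j_0$ that meet $[\Delta]^d$ and lie in a nonempty cell of level $j_0$. It has at most $2^dk$ roots. A set of cells of $\mathcal T$ stands for the set of its corners. The *ancestors* of a set of cells include the cells themselves.

For $y\in\mathbb R^V$, let $\bar y_v$ be the sum of $y_w$ over the neighbors $w\in V$ of $v$. By (1), for every point $c$ of a cell $v\in\mathcal T$,
$$\bar x_v\ge r_v^{\,s}\cdot|\{p\in P:\|p-c\|\le r_v\}|. \tag{4}$$

**Lemma 4.2.** *There is a constant $c_2$ such that for every $\theta>0$ there is a set $A$ of at most $k$ cells of $\mathcal T$ with $\nu_A\le c_2(\theta+\nu_{\rm opt})$, all of whose ancestors, except at most $k$, satisfy $\bar x_v\ge2\theta/k$.*

*Proof.* Move each optimal center to its nearest point of $P$. This gives centers $a_i\in P$, with clusters $P_i$, of total price at most $4\nu_{\rm opt}$. Let $j_i$ be the least level $j\ge0$ such that
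$$2^{js}\,|\{p\in P_i:\|p-a_i\|\le2^j\}|\ge2\theta/k,$$
or $j_0$ if that is smaller. Let $A$ contain the cell of level $j_i$ that contains $a_i$, for each $i$. The left side above increases with $j$, so (4) gives the claim about ancestors, with at most $k$ roots as exceptions.

If $j_i=0$, the corner of the cell is $a_i$ itself. Otherwise the corner is within $\sqrt d\,2^{j_i}$ of $a_i$, and the inequality fails at level $j_i-1$. Counting separately the points within $2^{j_i-1}$ of $a_i$ and the rest, we get
$$|P_i|\,2^{(j_i-1)s}\le2\theta/k+\sum_{p\in P_i}\|p-a_i\|^s.$$
Summing over $i$ gives the bound on $\nu_A$. ∎

Let $c_3=12c_1c_2$ and $c_4=1+5^dc_3$. We maintain $Sx$, where $S$ is the matrix of Lemma 2.4 with $\gamma=1/2$ and $t=\Theta(kL)$. By linearity we can evaluate $\|x-y\|_S$ for any $y$.

The search keeps a set $A$ of at most $k$ cells of $\mathcal T$, a vector $y\in U_A$, and a number $D$. Initially $A$ has one root from each nonempty block of a cover of level $j_0$, the vector $y$ minimizes $\|x-y\|_S$ over $U_A$, and $D=3c_1n(2\sqrt d\,2^{j_0})^s$. One round is as follows.

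1. Put $\theta=D/c_3$. Call a nonempty set of at most $k$ cells of $\mathcal T$ *admissible* if at most $c_4k$ of its ancestors have $\bar y_v<\theta/k$.
2. Minimize $\|x-y'\|_S$ over all admissible $A'$ and all $y'\in U_{A'}$.
3. If the minimum exceeds $D/4$, stop. Otherwise replace $(A,y,D)$ by $(A',y',D/2)$.

### 4.3 Proof of correctness

The search uses one sketch adaptively. We show that it stays within a small family of sets that depends only on $P$.

Call $v\in\mathcal T$ *heavy* if $\bar x_v\ge c_0\nu_{\rm opt}/(2c_3k)$, and *light* otherwise. Let $\mathcal F$ be the family of sets of at most $k$ cells of $\mathcal T$ that have at most $3c_4k$ light ancestors.

**Lemma 4.3.** $|\mathcal F|=(\log n)^{O(k)}$.

*Proof.* A point contributes $O(r_v^s)$ to $\bar x_v$, and only if it is within $O(r_v)$ of $o_v$. So $\bar x_v=O(nr_v^s)$, and by (3) the heavy cells occupy $O(\log n)$ levels.

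Let $C$ be an optimal set of centers and $c$ a large constant. Each level has $O(k)$ cells with $\mathbf d(o_v,C)\le c\,r_v$. A point $p$ contributes to any other cell only if $r_v\le\mathbf d(p,C)$, and it contributes to $O(1)$ cells per level. The values $\bar x_v$ of these other cells thus sum to $O(\nu_{\rm opt})$, so $O(k)$ of them are heavy. In all, there are $O(k\log n)$ heavy cells.

The light ancestors of a set in $\mathcal F$ form a forest with $O(k)$ nodes. Each top node of this forest is a root of $\mathcal T$ or a child of a heavy cell. The top nodes can therefore be chosen in $\binom{O(k\log n)}{\le O(k)}=(\log n)^{O(k)}$ ways. The rest of the forest can be chosen in $2^{O(k)}$ ways, by listing the children of each node. Finally, the set itself consists of at most $k$ cells that are heavy or in this forest, which gives another factor $(\log n)^{O(k)}$. ∎

**Theorem 4.4.** *Using $O(kL)$ words, one can compute with probability $0.98$ either $P$ itself, or a set $A$ of at most $k$ corners of cells of $\mathcal T$, a vector $y\in U_A$ and a number $D$ such that*
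$$c_0\nu_{\rm opt}\le c_0\nu_A\le\|x-y\|_1\le D\le c_3\nu_{\rm opt}.$$

*Proof.* Assume that Lemma 4.1 succeeds. Assume also that Lemma 2.4 succeeds for the subspaces $\mathrm{span}(x)+U_{A'}$ with $A'\in\mathcal F$. They have dimension $O(kL)$, and there are $2^{O(kL)}$ of them.

We show by induction that $\|x-y\|_1\le D$. The initial set belongs to $\mathcal F$ and has $\nu_A\le n(2\sqrt d\,2^{j_0})^s$, so the claim holds initially by Theorem 3.2.

Suppose it holds at the start of a round. Theorem 3.2 gives $D\ge c_0\nu_A\ge c_0\nu_{\rm opt}$, so every light cell has $\bar x_v<\theta/(2k)$. Also
$$\|\bar x-\bar y\|_1\le5^dD=5^dc_3\theta. \tag{5}$$
By (5), at most $2\cdot5^dc_3k$ light cells have $\bar y_v\ge\theta/k$. Every admissible set therefore belongs to $\mathcal F$. If the search continues, then $\|x-y'\|_1\le2\|x-y'\|_S\le D/2$, as required. Since $D\ge c_0\nu_{\rm opt}>0$ throughout, the search stops.

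Consider the last round. By (5), at most $5^dc_3k$ cells have both $\bar x_v\ge2\theta/k$ and $\bar y_v<\theta/k$. So the set of Lemma 4.2 is admissible, and
$$\frac D4<\frac32\,c_1c_2(\theta+\nu_{\rm opt})=\frac D8+\frac{c_3\nu_{\rm opt}}8 .$$
Hence $D<c_3\nu_{\rm opt}$. ∎

## 5 A $(1+\varepsilon)$-Approximation of Every Price

Fix the output $(A,y,D)$ of Theorem 4.4 and let $e=x-y$. The sketches in this section use fresh randomness, so for them $e$ is a fixed vector. Its sketch is obtained from that of $x$ by linearity. For every set $C$ of at most $k$ centers, both $D$ and $\nu_A$ are $O(\nu_C)$.

### 5.1 Prices as inner products

Let $r_{\min}=\varepsilon(\varepsilon D/n)^{1/s}$ and $r_{\max}=2^{j_0}+(D/\varepsilon^3)^{1/s}$. By (3), $r_{\min}\ge2^{-J}$ and $r_{\max}/r_{\min}\le n^{O(1)}$. The *exponential grid* of $A$ is
$$W=\{v\in V:\ r_{\min}\le r_v\le r_{\max},\ \ \mathbf d(o_v,A)\le2r_v/\varepsilon\}.$$
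It has $O(k\varepsilon^{-d}\log n)$ cells.

Let $\omega(t)=\max(0,1-|\lg t|)$, with $\omega(0)=0$. This function is Lipschitz, it is supported on $[1/2,2]$, and $\sum_{j\in\mathbb Z}\omega(2^{-j}t)=1$ for $t>0$.

Given nonnegative $1$-Lipschitz functions $\varphi,\psi$ on $\mathbb R^d$, put $m=\max(\varphi,\psi)$ and $h=\varphi^s-\psi^s$. Define $g\in\mathbb R^V$ by
$$g_v=\omega\Big(\frac{\varepsilon\,m(o_v)}{r_v}\Big)\frac{h(o_v)}{r_v^{\,s}}$$
if $r_v\ge r_{\min}$ and $|\varphi(o_v)-\psi(o_v)|>\varepsilon\,m(o_v)$, and by $g_v=0$ otherwise. Then $\|g\|_\infty\le4/\varepsilon^2$.

**Lemma 5.1.** *If $m=O(\Delta/\varepsilon)$ on $P$, then*
$$\langle g,x\rangle=\sum_{p\in P}h(p)\pm O(\varepsilon)\Big(D+\sum_{p\in P}m(p)^s\Big).$$

*Proof.* Fix $p\in P$ and consider the cells with $\eta_v(p)\ne0$. For them, $\varepsilon m(o_v)/r_v$ and $\varepsilon m(p)/r_v$ differ by at most $3\sqrt d\,\varepsilon\le1/4$. The two values of $\omega$ thus differ by $O(\varepsilon)$, and both vanish unless $\varepsilon m(p)/4\le r_v\le4\varepsilon m(p)$. This leaves $O(1)$ cells, all of side $O(\Delta)$ and all with $\|o_v-p\|=O(\varepsilon\,m(p))$.

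For these cells $h(o_v)=h(p)\pm O(\varepsilon)m(p)^s$. When $s<1$ this uses $\varepsilon^s=O(\varepsilon)$. Replacing $h(o_v)$ by zero when $|\varphi(o_v)-\psi(o_v)|\le\varepsilon m(o_v)$ causes an error of the same order. So if $m(p)\ge4r_{\min}/\varepsilon$, then (1) gives
$$\langle g,f(p)\rangle=h(p)\sum_v\omega\Big(\frac{\varepsilon m(p)}{r_v}\Big)b_v(p)\pm O(\varepsilon)m(p)^s=h(p)\pm O(\varepsilon)m(p)^s.$$
For any other point, both $\langle g,f(p)\rangle$ and $h(p)$ are $O(m(p)^s)=O(\varepsilon D/n)$ in absolute value. Now sum over $P$. ∎

Let $g^0$ be the vector obtained from $\varphi=\mathbf d(\cdot,A)$ and $\psi=0$. Let $g^C$ be the one obtained from $\varphi=\mathbf d(\cdot,C)$ and $\psi=\mathbf d(\cdot,A)$. In both cases $m\ge\mathbf d(\cdot,A)$, so every cell of the support either lies in $W$ or has side greater than $r_{\max}$.

**Lemma 5.2.** *If $|C|\le k$, then $g^C$ has at most $K=O(k\varepsilon^{-d}\log(1/\varepsilon))$ nonzero entries.*

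*Proof.* Let $g^C_v\ne0$ and $\mu=m(o_v)$, so that $\mu=\Theta(r_v/\varepsilon)$. Suppose $\mu=\mathbf d(o_v,C)$. Then some $a\in A$ is within $(1-\varepsilon)\mu$ of $o_v$, and so $\varepsilon\mu\le\mathbf d(a,C)\le2\mu$. Given $a$, this leaves $O(\log(1/\varepsilon))$ levels, with $O(\varepsilon^{-d})$ cells in each. The case $\mu=\mathbf d(o_v,A)$ is symmetric. ∎

### 5.2 The estimator

Let $\gamma=\varepsilon^3$. We maintain one sketch of $x$ from Lemma 2.5, with $N=O(k\varepsilon^{-d}\log n)$. We also maintain one sketch $Sx$ from Lemma 2.4, with $t=\Theta(K\log\log n)$.

**The price of $A$.** Every $p\in P$ has $\mathbf d(p,A)^s=O(D)$, so $g^0_vx_v=0$ whenever $r_v>r_{\max}$. We may therefore restrict $g^0$ to $W$. We know $\langle g^0,y\rangle$, and Lemma 2.5 gives $\langle g^0,e\rangle$ within $O(\gamma D/\varepsilon^2)$. By Lemma 5.1, their sum is $\nu_A\pm O(\varepsilon D)$. This estimate is made only once.

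**The price of $C$.** If $\mathbf d(0,C)\ge\Delta/\varepsilon$, then $\nu_C=(1\pm O(\varepsilon))\,|P|\,\mathbf d(0,C)^s$, and we are done. Otherwise Lemma 5.1 gives
$$\nu_C=\nu_A+\langle g^C,x\rangle\pm O(\varepsilon\nu_C).$$
Let $Q$ be the part of the support of $g^C$ that lies in $W$. Find a vector $u$ supported on $Q$ that minimizes $\|e-u\|_S$. We estimate $\langle g^C,x\rangle$ by $\langle g^C,y+u\rangle$.

**Theorem 5.3.** *Using $O(k\varepsilon^{-d-O(1)}\log\log n)$ words, one can compute a function $F$ such that, with probability at least $0.8$, $F(C)=(1\pm O(\varepsilon))\,\mathrm{price}_C(P)$ holds simultaneously for all sets $C$ of at most $k$ centers.*

*Proof.* By Observation 2.3, it remains to show that $|\langle g^C,e-u\rangle|=O(\varepsilon\nu_C)$ for all $C$.

The grid $W$ has $(\log n)^{O(K)}$ subsets $Q$ of size at most $K$. Assume that Lemma 2.4 succeeds for all the subspaces $\mathrm{span}(e)+\mathbb R^Q$. Let $e_Q$ be the restriction of $e$ to $Q$. By the choice of $u$,
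$$\|e_Q-u\|_1+\|e-e_Q\|_1=\|e-u\|_1\le\frac{1+\gamma}{1-\gamma}\,\|e-e_Q\|_1 .$$
So $\|e_Q-u\|_1\le4\gamma D$, and the cells of $Q$ contribute $O(\varepsilon D)$ to the error.

The remaining cells of the support have $r_v>r_{\max}$, and together they contribute at most $4D/\varepsilon^2$. They contribute nothing unless one of them has $e_v\ne0$. In that case $\eta_v$ is nonzero at a point of $P$ or of $A$. Every point of $A$ is within $\sqrt d\,2^{j_0}$ of $P$, so some $p\in P$ is within $4\sqrt d\,r_v$ of $o_v$. Since $m(o_v)\ge r_v/(2\varepsilon)$, we get $m(p)\ge r_v$. Hence $\nu_A+\nu_C\ge r_{\max}^s\ge D/\varepsilon^3$, and $4D/\varepsilon^2=O(\varepsilon\nu_C)$.

The failure probabilities sum to at most $0.02+0.1+0.01$. The number of rows is $O(kL+\gamma^{-4}\log N+\gamma^{-2}K\log\log n)$, and each row needs $\varepsilon^{-O(1)}$ words for its seed.

Each row also needs a counter. As $L$ is even, $f_v(p)/r_v^s$ is a dyadic rational with $O(\log(n\Delta))$ bits. In each sketch we round the products $S_{iv}r_v^s$ to $O(\log(n\Delta))$ binary places, which is a perturbation of $S$ allowed in Section 2. The counters are then exact and fit in $O(1)$ words, and a deletion cancels the corresponding insertion. ∎

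## 6 Streaming

**The upper bound.** An update adds $\pm f(p)$ to $x$, and $f(p)$ has $O(\log(n\Delta))$ nonzero entries. It remains to turn $F$ into a coreset. If $j_0=0$ we already know $P$, and we set $P'=P$. Otherwise $P$ has more than $k$ distinct points.

In that case, search for a multiset $P'\subseteq[\Delta]^d$ with $|P'|=|P|$ and more than $k$ distinct points, whose prices agree with $F$ up to the factor of Theorem 5.3. We test only centers on the grid of side $\varepsilon/n$ within distance $3\Delta/\varepsilon$ of the origin. The search is finite, and it succeeds because $P$ qualifies.

The prices of $P$ and $P'$ then agree within $1\pm O(\varepsilon)$ for every $C$. This is clear when $\mathbf d(0,C)\ge\Delta/\varepsilon$. Otherwise, centers farther than $2\Delta/\varepsilon$ from the origin serve no point and can be dropped. Moving the others to the grid changes the $z$-th root of either price by $O(\varepsilon)$, and both prices are at least $1/2$.

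Finally, we apply any offline coreset construction to $P'$ and rescale $\varepsilon$ by a constant.

**Theorem 6.1.** *Let $d$ be fixed and $n\ge\max(k,1/\varepsilon,\lg\Delta)$. A stream of insertions and deletions of points of $[\Delta]^d$, with at most $n$ points present, can be processed in one pass with the following guarantees, for $k$-median and for $k$-means.*

* *The space is $O(k\varepsilon^{-d-O(1)}\log\log n)$ words.*
* *The update time is polynomial in $k$, $1/\varepsilon$ and $\log(n\Delta)$.*
* *At any given time, with probability at least $2/3$, one can extract a $(k,\varepsilon)$-coreset of the current set, and hence a $(1+\varepsilon)$-approximate clustering. The coreset can have any size achievable offline, such as $O(k\varepsilon^{-d}\log n)$ [HM04] or a size independent of $n$ [HK07].*

**The lower bound.** We adapt the layered encoding of [BIP+15] so that it also covers large spreads. Suppose an algorithm outputs an $\alpha$-approximate set of $k$ centers with probability $2/3$, for a constant $\alpha\ge1$. Assume $2\le k\le n^{1/4}$ and $n\le\Delta\le2^{n^{1/4}}$. Put
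$$B=\lceil80\alpha\rceil,\quad k'=\lfloor k/2\rfloor,\quad H=\lfloor\tfrac1{16}\log_Bn\rfloor,\quad \Lambda=\lfloor\tfrac14\log_B\Delta\rfloor.$$
All points lie on the first axis. Let $a_i=(i-1)\lfloor\Delta/k\rfloor$ for $i=1,\dots,k'$.

Choose $X_1,\dots,X_\Lambda\in\{1,\dots,H\}^{k'}$ independently and uniformly. For each layer $\ell$ and each $i$, let $\sigma=X_\ell(i)$ and insert an *item* consisting of $B^{z(H-\sigma)}$ copies of the point $a_i+B^{\ell+\sigma}$. There are at most $k\Lambda n^{1/8}\le n$ points, each within $\Delta^{5/16}$ of its $a_i$. Serving an item of layer $\ell$ from $a_i$ costs $\Gamma_\ell=B^{z(\ell+H)}$, whatever $\sigma$ is. Let $\mathcal M$ be the resulting memory state.

Given $\mathcal M$ and $X_{>\ell}$, delete the layers above $\ell$ and ask for centers. Placing centers at the $a_i$ and at the items of layer $\ell$ costs at most $2k'\Gamma_\ell/B^z$.

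Say that a center *names* $(i,\sigma)$ if it is within $B^{\ell+\sigma}/4$ of $a_i+B^{\ell+\sigma}$. These balls are disjoint, so at most $k$ pairs are named. An item of layer $\ell$ whose pair is not named pays at least $\Gamma_\ell/4^z$. When the algorithm succeeds, at most $2\alpha k'(4/B)^z\le k'/10$ such items exist. Then $X_\ell$ is determined by $k$ bits marking the correct pairs, together with at most $k'/10$ further symbols.

The entropy of $X_\ell$, given $\mathcal M$, $X_{>\ell}$ and the coins, is therefore at most
$$1+k+\Big(\frac1{10}+\frac13\Big)k'\lg H\le\frac12k'\lg H$$
for large $n$. By the chain rule, $\mathcal M$ carries at least $\frac12\Lambda k'\lg H=\Omega(k\log\Delta\log\log n)$ bits of information.

**Theorem 6.2.** *Let $2\le k\le n^{1/4}$ and $n\le\Delta\le2^{n^{1/4}}$. A one-pass algorithm that supports insertions and deletions, and outputs a constant factor approximate $k$-median or $k$-means clustering with probability $2/3$, needs $\Omega(k\log\log n)$ words, even for $d=1$. In this range, Theorem 6.1 is thus optimal for every fixed $d$ and $\varepsilon$.*

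## 7 Conclusions

For fixed dimension and accuracy, maintaining a coreset under deletions takes $\Theta(k\log\log n)$ words. The proof leaves several questions.

1. Can a coreset be extracted in polynomial time from a summary of this size?
2. Randomness lets the sketch succeed on just $(\log n)^{O(k)}$ subspaces. Must a deterministic algorithm pay for all $\log n$ rings?
3. What is the right bound when $k$ is close to $n$? A natural guess is $k\log\log(n/k)$.

## A Two Linear Sketches

Both lemmas follow from known techniques. The first uses Indyk's median estimator [Ind06], which was applied to subspaces in [BIP+15]. The second uses precision sampling [AKO11]. Perturbing the matrix entries by $\zeta$ changes each measurement of a vector $y$ by at most $\zeta\|y\|_1$, and both proofs absorb this error.

**Proof of Lemma 2.4.** Let $\|y\|_1=1$ and let $R$ be a vector of independent standard Cauchy variables. Then $\langle R,y\rangle$ is standard Cauchy, so its absolute value has median $1$ and positive density there. Kane, Nelson and Woodruff [KNW10, Section 2] show that if the entries are only $\gamma^{-O(1)}$-wise independent, the probability that $\langle R,y\rangle$ lies in any given interval changes by at most $\gamma$.

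Generate each entry by inverting the distribution function at a uniform variable rounded to $O(\log(|V|/\gamma))$ bits. With probability $1-\gamma$, the rounding moves no entry by more than $\gamma$. The resulting row has a seed of $\gamma^{-O(1)}$ words. For a constant $c$, all small $\gamma$ and every $y$ with $\|y\|_1=1$, it satisfies
$$\Pr\big[|\langle R,y\rangle|\le1-c\gamma\big]\le\tfrac12-2\gamma,\qquad \Pr\big[|\langle R,y\rangle|\le1+c\gamma\big]\ge\tfrac12+2\gamma.$$

Let the rows of $S$ be independent copies of $R$. As $y$ ranges over a subspace of dimension $t$ and $\rho$ over the reals, the slabs $\{R:|\langle R,y\rangle|\le\rho\}$ form a range space of VC dimension $O(t)$. By [LLS01], $O((t+\log(1/\delta))/\gamma^2)$ independent samples estimate the probabilities of all these slabs within $\gamma$, except with probability $\delta$. Take $\delta=2^{-t}/100$ and a union bound over the subspaces. The median is then $(1\pm c\gamma)\|y\|_1$ on all of them, and it remains to rescale $\gamma$. ∎

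**Proof of Lemma 2.5.** Let $\sigma_v$, for $v\in V$, be pairwise independent and uniform on $\{1/|V|,2/|V|,\dots,1\}$. The sketch is a CountSketch [CCF04] of the vector $e'_v=e_v/\sigma_v$, with $b=\Theta(\gamma^{-4})$ buckets and $O(\log N)$ repetitions. With probability $0.99$ it estimates $N$ given coordinates within $O(\rho/\sqrt b)$, where $\rho$ is the $\ell_2$ norm of $e'$ without its $\Omega(b)$ largest entries.

Let $\tau=\gamma^2D$. We have $\mathbb E\sum_v\min((e'_v)^2,\tau^2)\le2\tau D$. So with probability $0.99$, only $O(\gamma^{-2})$ entries of $e'$ exceed $\tau$ in absolute value, and the rest have $\ell_2$ norm $O(\tau/\gamma)$. We thus obtain estimates $\hat e_v=e'_v\pm\gamma\tau$ on the support of $g$.

Define $Z_v(a)=\mathrm{sign}(a)\max(\tau,\sigma_v|a|)$ if $|a|\ge\tau$, and $Z_v(a)=0$ otherwise. We output $\sum_vg_vZ_v(\hat e_v)$.

If $|e_v|\ge\tau$, then $Z_v(e'_v)=e_v$. Otherwise $Z_v(e'_v)$ has mean $e_v\pm\tau/|V|$ and variance at most $\tau|e_v|$. By Chebyshev's inequality, $\sum_vg_vZ_v(e'_v)=\langle g,e\rangle\pm O(\gamma D)$ with probability $0.99$.

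It remains to bound $|Z_v(\hat e_v)-Z_v(e'_v)|$. There are three cases.

* If $|e'_v|<(1-\gamma)\tau$, the difference is zero.
* If $|e'_v|>(1+\gamma)\tau$, it is at most $\gamma\tau$. This case has probability at most $|e_v|/\tau$.
* Otherwise it is $O(\tau)$. This case has probability $O(\gamma|e_v|/\tau+1/|V|)$.

These upper bounds have expected sum $O(\gamma D)$, and Markov's inequality completes the proof. ∎
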